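\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Zb}{\bar{\mathcal Z}}
\newcommand{\ZN}{\mathcal Z_N}
\newcommand{\W}{\mathcal W}
\newcommand{\C}{\mathcal C}
\newcommand{\T}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\reg}{reg}

\title{A folk theorem for Markov perfect equilibria\\ of mean-field games among teams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask which outcomes of a game among large teams survive the restriction to mean-field Markov perfect equilibrium (MF-MPE). We consider discounted games among two or more teams with continuous costs and transitions, in which each team can influence its own mean field and can randomize privately as a team. We show that the teams can record promises and threats in the low-order digits of their mean fields. Assume that long-run feasible and minmax costs do not depend on the initial state, and that the set of feasible and individually rational costs has nonempty interior. Then, as the populations grow and afterwards the discount factor tends to one, every point of this set is approached by exact stationary MF-MPE of the finite-population game. Here feasibility means that each team moves its mean field at least cost. Consequently, every Team-Nash equilibrium is asymptotically matched or Pareto dominated by an MF-MPE. When costs depend only on states and mean fields, the two sets of equilibrium costs have the same limit. No public randomization, calendar time or regularity of value functions is needed.
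\end{abstract}

\section{Introduction}

Large organizations often compete through many similar units. A ride-hailing platform acts through its vehicles, and an aggregator through its loads. \citet{SKM} model such situations as mean-field games among teams. The agents of a team share a cost, and every agent observes its own state and the empirical state distribution, or mean field, of every team. As a solution concept they propose \emph{mean-field Markov perfect equilibrium} (MF-MPE), a refinement of Team-Nash equilibrium in which the past matters only through the current mean field. They characterize MF-MPE by a dynamic program, and they bound the error made by using an infinite-population equilibrium with Lipschitz value functions.

This leaves open what the refinement predicts. A Markov restriction is usually expected to remove most equilibria that rest on rewards and punishments, since Markov players cannot remember who misbehaved. If that were so here, MF-MPE would be a natural benchmark for competition without collusion. We show that for large teams it is not so.

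To illustrate, consider two teams whose agents choose their next state in $\{0,1\}$. Let $z^k$ be the fraction of team~$k$ in state~$1$, and let each agent of team~$k$ pay $(z^k)^2/2-z^{-k}$ per period. Start from $z=0$. For every finite horizon, backward induction keeps all agents in state~$0$, and the only MF-MPE cost is $(0,0)$. With an infinite horizon and \emph{any} positive discount factor, the large-population limits of MF-MPE costs contain a whole square of vectors that both teams prefer to $(0,0)$; see Example~\ref{ex}.

The reason is that the mean field of a large team has many digits that the team can set reliably and almost for free. Those digits can serve as memory. Our results assume continuous primitives, that each team can move its own mean field, and, unless stated otherwise, that each team has a private source of randomness shared by its agents. They are as follows.
\begin{itemize}
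\item For a fixed discount factor, we define a class of strict history-dependent equilibria of the infinite-population game, which we call \emph{schemes}. Every cost generated by a scheme is approached by \emph{exact stationary} MF-MPE of the finite-population games (Theorem~\ref{thm:lift}).
\item Every cost vector that is strictly feasible and strictly individually rational from all initial states is attained by such equilibria, up to $O(1-\beta)$, when the discount factor $\beta$ is close to one and the teams are large enough given $\beta$ (Theorem~\ref{thm:folk}). Individual rationality refers to the mixed minmax, and the case of two teams is included. With a public signal, the required team size does not depend on $\beta$.
\item Suppose long-run feasible and minmax costs do not depend on the initial state, and the feasible and individually rational set has nonempty interior. Then, in the same limit, every Team-Nash equilibrium is matched or dominated by an MF-MPE. If costs depend only on states and mean fields, both sets of equilibrium costs converge to the feasible and individually rational set (Theorem~\ref{thm:limit}).
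\end{itemize}
\citet{SKM} work with a finite horizon and independent randomization. Theorem~\ref{thm:folk} also has a version for that setting, in which a bounded terminal cost is added, the pure minmax is used and the equilibrium is approximate.

Sect.~\ref{sec:lit} discusses earlier work and Sect.~\ref{sec:model} describes the model. Sect.~\ref{sec:lift} passes from schemes to MF-MPE, Sect.~\ref{sec:folk} contains the folk theorem, and Sect.~\ref{sec:end} concludes. The longer proofs are in the appendices.

\section{Literature overview}\label{sec:lit}

Team-Nash equilibria of dynamic games are studied by \citet{Tang}, and mean-field sharing goes back to \citet{AM}. For large teams, \citet{Sanjari} study existence and symmetry of equilibria in exchangeable games. \citet{Guan} treat two zero-sum teams and observe that an equilibrium may fail to exist without team-level randomization. For discounted general-sum games, \citet{Shao} show that infinite-population equilibria are approximate equilibria of the finite game, under Lipschitz conditions on the policies and a bound on the discount factor. \citet{LL} give conditions for existence of stationary equilibria in an infinite-population model with common noise and team-level randomization. These papers do not describe the set of Markov equilibria of large general-sum games.

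The folk theorem of \citet{FM} was extended to stochastic games by \citet{Dutta}, and to stochastic games with imperfect public monitoring by \citet{FY} and \citet{HSTV}. The equilibria in these results depend on history. We use several of their tools in the infinite-population game: asymptotic independence of the initial state \citep{Dutta}, compensation of players who randomize \citep{FM}, penal codes \citep{Abreu} and self-generation \citep{APS}.

The closest result is that of \citet{BCS}. They prove a folk theorem in one-period-memory strategies for repeated games with rich action sets and perfect monitoring, by coding history into small perturbations of actions. We take from them both this idea and the observation that two players need special treatment, because a disagreement does not reveal who deviated. Folk theorems with longer bounded recall are due to \citet{HO} and \citet{MO}. In our problem the state space is finite, the state affects costs and transitions, actions are hidden, and the state is a noisy outcome of those actions. A team can therefore make small deviations that cannot be reliably detected, and the equilibrium actions cannot be written down in advance. Most of our proof deals with this point.

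Collusive Markov equilibria are known in particular models, such as the duopolies of \citet{MT} and \citet{TM}. Our results concern general costs and dynamics. To control randomization we use side bets of matching-pennies type, a device familiar from reductions such as that of \citet{DGP}.

\section{Model and problem formulation}\label{sec:model}

\subsection{Mean-field games among teams}

\subsubsection{States, dynamics and costs}
There are $K\ge2$ teams. Team $k$ has $N^k$ agents, a finite state space $\mathcal S^k$ and a finite action space $\mathcal A^k$. Put $N=\min_kN^k$. The empirical distribution of the states of team $k$ at time $t$ is $Z^k_t$. The mean field $Z_t=(Z^k_t)_k$ takes values in a finite subset $\ZN$ of $\Zb=\prod_k\Delta(\mathcal S^k)$. We write $\|\cdot\|$ for the Euclidean norm, $|z|=\max_k\|z^k\|$ for mean fields, and $|u|=\max_k|u^k|$ for $u\in\R^K$. Inequalities between vectors are componentwise, and $\one=(1,\dots,1)$.

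When the mean field is $z$, an agent of team $k$ that takes action $a$ in state $s$ pays $c^k(s,a,z)$ and moves according to $P^k(\cdot\mid s,a,z)$, independently of the other agents. A team pays the average cost of its agents.

\subsubsection{Prescriptions}
As in \citet{SKM}, the agents of a team use a common rule, also when the team deviates. In each period team $k$ chooses a \emph{prescription} $\gamma^k\in\Gamma^k=\Delta(\mathcal A^k)^{\mathcal S^k}$, and its agents in state $s$ draw their actions independently from $\gamma^k(\cdot\mid s)$. The expected cost and the expected next mean field are
\begin{align*}
\ell^k(z,\gamma^k)&=\sum_{s,a}z^k(s)\gamma^k(a\mid s)\,c^k(s,a,z),\\
q^k(z,\gamma^k)&=\sum_{s,a}z^k(s)\gamma^k(a\mid s)\,P^k(\cdot\mid s,a,z).
\end{align*}
Write $q=(q^k)_k$. Given $z$ and $\gamma$, the components of the next mean field $Z'$ are independent, and the law of $Z'^k$ is a polynomial in $\gamma^k$. Since $\E\|Z'^k-q^k(z,\gamma^k)\|^2\le1/N^k$,
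\begin{equation}\label{eq:lln}
\mathbb P\bigl(|Z'-q(z,\gamma)|>\zeta\bigr)\le K/(N\zeta^2),\qquad \zeta>0 .
\end{equation}

\subsubsection{Strategies and equilibria}
A strategy of team $k$ maps each history $Z_{1:t}$ to a probability measure on $\Gamma^k$. The teams draw their prescriptions privately and independently. A strategy is \emph{pure} if all these measures are point masses, and \emph{stationary} if it is a fixed function of $Z_t$. For a discount factor $\beta\in(0,1)$, the total cost of team $k$ is
\[
\E\sum_{t\ge1}\beta^{t-1}\ell^k(Z_t,\gamma^k_t),
\]
and its \emph{normalized cost} is $1-\beta$ times this quantity.

A profile is a \emph{Team-Nash equilibrium from $z$} if, given $Z_1=z$, no team can lower its cost by changing its strategy. A \emph{stationary MF-MPE} is a stationary profile that is a Team-Nash equilibrium from every $z\in\ZN$.

For $z\in\ZN$ and $G\colon\ZN\to\R^K$, the \emph{stage game} $(z,G)$ is the one-shot game with action sets $\Gamma^k$ and costs
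\[
\Phi^k(\gamma)=\ell^k(z,\gamma^k)+\E[G^k(Z')\mid z,\gamma].
\]
By dynamic programming, a stationary profile $\psi$ is an MF-MPE with value function $V$ if and only if, for every $z$, $\psi(z)$ is a Nash equilibrium of the stage game $(z,\beta V)$ with cost vector $V(z)$. For a finite horizon, MF-MPE is defined by the corresponding backward recursion, with strategies that may depend on time.

\begin{problem}
Determine the costs of stationary MF-MPE when the teams are large, and compare them with the costs of all Team-Nash equilibria.
\end{problem}

\subsection{Assumptions and features of the model}

Let $Y^k(z)=q^k(z,\Gamma^k)$ and $Y(z)=\prod_kY^k(z)$. We assume the following throughout.
\begin{enumerate}
\item[(A1)] The functions $c^k$ and $P^k$ are continuous in $z\in\Zb$ and do not depend on the team sizes.
\item[(A2)] For every $k$ and $z\in\Zb$, the set $Y^k(z)$ has more than one point.
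\end{enumerate}
Assumption (A2) holds if, at every $s$ and $z$, some two actions have different transition laws. One direction of control is enough, and it may vary with $z$.

No communication channel or auxiliary state is added to the model. The assumptions allow every digit of $z$ to affect the relative costs of actions, so the results cannot be avoided by discarding payoff-irrelevant variables.

Randomization over prescriptions amounts to a random variable shared within a team, as in \citet{LL}. Pure strategies correspond to the independent randomization of \citet{SKM}.

\section{From infinite-population equilibria to exact MF-MPE}\label{sec:lift}

\subsection{Road map of the approach}

A history-dependent equilibrium can be described by the current state and the vector of costs promised to the teams. We round this pair to one of finitely many labels. Every team writes the current label into the digits of its next mean field. The next state then shows both what was expected and what happened, so it determines the next promise.

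This gives a function $W$ that nearly solves the dynamic program. To find an exact solution near $W$, we must keep small errors from being amplified. There are two ways in which that could happen. First, a team may gain slightly by writing less reliably, which can harm the others greatly. We prevent this with a guard band, in which the writer is fined although its message is still read correctly. Second, a small error may change the probabilities with which a team randomizes. We pin these probabilities down by small side bets between the teams. A fixed point argument then yields an exact MF-MPE.

\subsection{Schemes}

In the infinite-population game the next state is $q(z,\gamma)$. Team $k$ can reach $y^k\in Y^k(z)$ at the least cost
\[
L^k(z,y^k)=\min\{\ell^k(z,\gamma^k):q^k(z,\gamma^k)=y^k\}.
\]
A prescription attaining such a minimum is \emph{efficient} at $z$. By compactness, $L^k$ is lower semicontinuous on its domain. Write $L(z,y)=(L^k(z,y^k))_k$ and $[m]=\{1,\dots,m\}$. For $\W\subset\Zb\times\R^K$, let $\W^r$ be the set of points of $\Zb\times\R^K$ at distance at most $r$ from $\W$, in the metric $\max(|z-z'|,|u-u'|)$.

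\begin{definition}\label{def:scheme}
Let $\beta\in(0,1]$. A \emph{scheme} consists of
\begin{itemize}
\item bounded sets $\W_0,\dots,\W_J\subset\Zb\times\R^K$, with union $\W$;
\item continuous maps $\pi_1,\dots,\pi_K\colon\Zb\to\R^K$ whose graphs lie in $\W$, with $\pi_1=\pi_2$ if $K=2$;
\item an integer $m\ge1$ and a number $r>0$,
\end{itemize}
such that, for each $j$, every $(z,u)\in\W_j^r$ has a \emph{plan}. A plan consists of an integer $m'\le m$, equal to $1$ if $j=0$, targets $y^k(\omega^k)\in Y^k(z)$ for $\omega^k\in[m']$, distributions $\alpha^k$ on $[m']$, and vectors $f(\omega)\in\R^K$ for $\omega\in[m']^K$. It must satisfy:
\begin{enumerate}
\item[(S1)] $(y(\omega),f(\omega))\in\W_{\max(j-1,0)}$ for all $\omega$, where $y(\omega)=(y^k(\omega^k))_k$;
\item[(S2)] $L^k(z,y^k(\omega^k))+\beta\,\E_{\alpha^{-k}}f^k(\omega)=u^k$ for all $k$ and $\omega^k$;
\item[(S3)] $L^k(z,y')+\beta\,\E_{\alpha^{-k}}\pi^k_k\bigl(y',y^{-k}(\omega^{-k})\bigr)\ge u^k$ for all $k$ and $y'\in Y^k(z)$.
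\end{enumerate}
Here $\E_{\alpha^{-k}}$ averages over independent $\omega^l\sim\alpha^l$, $l\ne k$. The scheme is \emph{pure} if $m=1$.
\end{definition}

In words, $u$ is the promised cost and $f$ is the next promise. By (S2) the promise is kept, and by (S3) the punishment $\pi_k$ deters team $k$ from missing its targets. The number $r$ expresses strictness. The index $j$, which we call the \emph{rank}, bounds the number of periods of randomization that remain if nobody deviates.

\subsection{Exact implementation of a scheme}

\begin{theorem}\label{thm:lift}
Assume (A1) and (A2). Consider a scheme for $\beta\in(0,1)$, a point $(z_0,u_0)\in\W$ and a number $\delta_*>0$. There are a neighborhood $U$ of $z_0$ and an integer $N_0$ such that, whenever $N\ge N_0$, the finite-population game has a stationary MF-MPE whose value function satisfies
\[
|V(z)-u_0|\le\delta_*\quad(z\in U\cap\ZN),\qquad (z,V(z))\in\W^{r+\delta_*}\quad(z\in\ZN).
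\]
\end{theorem}
The proof is in Appendix~\ref{app:lift}.

\begin{example}\label{ex}
Take the game of the introduction, in which $L^k(z,y^k)=c^k(z)=(z^k)^2/2-z^{-k}$ and $Y^k(z)=[0,1]$. For $\beta\in(0,1)$, put $b=\beta/4$ and $d=(1-\beta)b$. Let $J=0$ and
\[
\W_0=\{(z,c(z)+\beta w):w\in[-b,-b+\tfrac d2]^2\},\qquad
\pi_1(y)=\pi_2(y)=c(y)+\beta(-b+\tfrac d2)\one .
\]
For small $r$, a point of $\W_0^r$ has the form $(z,c(z)+\beta w)$ with $x^k:=-w^k-\beta b\in[0,3d/2]$. By Brouwer's theorem, the equations $y^{-k}=x^k+(y^k)^2/2$ have a solution in $[0,2d]^2$. Use this target, and let $f=c(y)-\beta b\one=w$. Then (S1) and (S2) hold. Condition (S3) holds because $(y^k)^2/2\le2d^2\le\beta d/2$. By Theorem~\ref{thm:lift}, every point of $\beta[-b,-b+d/2]^2$ is a limit of MF-MPE costs from $z=0$.
\end{example}

\section{The folk theorem}\label{sec:folk}

\subsection{Feasible and individually rational costs}

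The average costs that are feasible in $n$ periods from $z$ form the set
\[
F_n(z)=\Bigl\{\frac1n\sum_{t=0}^{n-1}L(z_t,z_{t+1}):z_0=z,\ z_{t+1}\in Y(z_t)\Bigr\}.
\]
For continuous $\varphi\colon\Zb\to\R$, the minmax operator of team $k$ is
\[
(\T_k\varphi)(z)=\sup_{\mu^{-k}}\ \min_{\gamma^k}\ \bigl\{\ell^k(z,\gamma^k)+\E_{\mu^{-k}}\varphi(q(z,\gamma))\bigr\},
\]
where $\mu^{-k}$ ranges over products of probability measures on the sets $\Gamma^l$, $l\neq k$. This operator preserves continuity, is monotone, and commutes with adding constants. The function $\T_k^n0$ is the $n$-period minmax cost of team $k$.

\begin{definition}
A vector $v\in\R^K$ is \emph{enforceable} if the following hold.
\begin{enumerate}
\item[(F)] There is an $n$ such that, for all $z\in\Zb$ and $\sigma\in\{-1,1\}^K$, some $w\in F_n(z)$ satisfies $\sigma^k(w^k-v^k)>0$ for all $k$.
\item[(IR)] For each $k$ there is an $n_k$ such that $\T_k^{n_k}0>n_kv^k$ on $\Zb$.
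\end{enumerate}
It is \emph{purely enforceable} if this remains true when $\mu^{-k}$ is restricted to point masses.
\end{definition}

\begin{proposition}\label{prop:scheme}
Let $v$ be enforceable, and replace each cost $c^k$ by $c^k-v^k$. There are $\beta_0<1$ and data $(\W_j),(\pi_k),m,r$ that form a scheme for every $\beta\in[\beta_0,1]$. If $v$ is purely enforceable, the scheme can be taken pure.
\end{proposition}
The proof is in Appendix~\ref{app:scheme}.

\subsection{Costs attained by MF-MPE}

\begin{theorem}\label{thm:folk}
Assume (A1) and (A2), and let $v$ be enforceable. There are $C<\infty$ and $\beta_0<1$ with the following properties.
\begin{enumerate}
\item For each $\beta\in[\beta_0,1)$ there is an $N_0$ such that, for $N\ge N_0$, some stationary MF-MPE satisfies
\[
|(1-\beta)V(z)-v|\le C(1-\beta)\qquad\text{for all }z\in\ZN .
\]
\item Suppose that an independent uniform public signal is observed at the start of each period, and that stationary strategies may depend on the current signal. Then part~1 holds with $N_0$ independent of $\beta$, where $V$ is the value before the signal.
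\item For each horizon $T$ there are a terminal cost $W\colon\Zb\to\R^K$ with $|W|\le C$ and an $N_0$ such that, for $N\ge N_0$, the undiscounted $T$-period game with terminal cost $W(Z_{T+1})$ has an MF-MPE whose total cost is within $C$ of $Tv$ from every initial state.
\item If $v$ is purely enforceable and $\delta_*>0$, then parts~1 and~3 hold with the MF-MPE replaced by a pure Markov profile against which no team can gain more than $\delta_*$ in total cost, from any time and state. Here $N_0$ and $W$ may depend on $\delta_*$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:folk}.

\begin{remark}
If the terminal cost in part~3 is removed, a team can gain at most $2C$ in total by deviating from the same profile, however long the horizon is.
\end{remark}

\subsection{Comparison with Team-Nash equilibrium}

For a converse we use a condition in the spirit of \citet{Dutta}.
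\begin{enumerate}
\item[(A3)] There are a compact set $F\subset\R^K$ and a vector $\bar v$ such that, uniformly in $z$, $F_n(z)\to F$ in the Hausdorff distance $d_H$ and $\T_k^n0(z)/n\to\bar v^k$ for each $k$.
\end{enumerate}
Concatenating two paths shows that $F$ is midpoint convex, hence convex. The set of feasible and individually rational costs is
\[
F^*=\{v\in F:v\le\bar v\}.
\]

\begin{proposition}
Suppose that each $L^k$ is continuous on its domain and that, in some norm, the maps $z\mapsto q(z,\gamma)$ are contractions with a common constant $\lambda<1$. Then (A3) holds.
\end{proposition}
\begin{proof}
Two paths driven by the same prescriptions approach each other geometrically, and $L$ is uniformly continuous. Hence $\eps_n=\sup_{z,z'}d_H(F_n(z),F_n(z'))\to0$. Fix $z^\circ$. The set $F_{jn}(z)$ is within $\eps_n$ of the Minkowski average of $j$ copies of $F_n(z^\circ)$, which tends to the convex hull as $j\to\infty$. Thus
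\[
\limsup_{n'\to\infty}\ \sup_z\ d_H\bigl(F_{n'}(z),\operatorname{conv}F_n(z^\circ)\bigr)\le\eps_n .
\]
The closed convex hulls therefore form a Cauchy sequence, and its limit is the required $F$.

If $\varrho$ is a modulus of continuity of $\ell^k$ in $z$, then by induction $x\mapsto\sum_{t<n}\varrho(\lambda^tx)$ is one for $\T_k^n0$. So the oscillation of $\T_k^n0$ is $o(n)$. Its maximum is subadditive in $n$, and the uniform convergence of $\T_k^n0/n$ follows.
\end{proof}

The contraction property holds, for example, if each team has a state that is always entered with probability at least $p>0$, and $P^k$ has a sufficiently small Lipschitz constant in $z$. The function $L^k$ is continuous if $c^k$ does not depend on $a$. It is also continuous if $P^k$ does not depend on $z$. In that case it is the value of a linear program in the variables $z^k(s)\gamma^k(a\mid s)$ with a fixed constraint matrix, whose feasible set, where nonempty, is Lipschitz in the right-hand side \citep{Hoffman}.

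\begin{theorem}\label{thm:limit}
Assume (A1)--(A3) and that $F^*$ has nonempty interior. For each $\eps>0$ there is a $\beta_0<1$ such that the following hold for all $\beta\in[\beta_0,1)$, all $N\ge N_0(\eps,\beta)$ and all initial states $z\in\ZN$.
\begin{enumerate}
\item Every $v\in F^*$ is within $\eps$ of the normalized cost of a stationary MF-MPE.
\item For every Team-Nash equilibrium, with normalized cost $w$, some stationary MF-MPE has normalized cost at most $w+\eps\one$.
\item Suppose every prescription is efficient at every state, as is the case when the $c^k$ do not depend on actions. Then the set of normalized costs of stationary MF-MPE and the set of normalized costs of Team-Nash equilibria are both within Hausdorff distance $\eps$ of $F^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
By (A3), interior points of $F^*$ are enforceable. They are dense in the compact convex set $F^*$. Applying Theorem~\ref{thm:folk} to a finite $\eps/2$-net of interior points gives part~1.

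For parts~2 and~3, we claim that every limit point $w$ of normalized Team-Nash costs, as $N\to\infty$ and $\beta\to1$ in any manner and from any initial states, satisfies
\[
w\in F+\R_+^K,\qquad w\le\bar v,
\]
and that $w\in F$ when all prescriptions are efficient. The claim gives $w\ge v$ for some $v\in F^*$, and $w\in F^*$ in the efficient case. Since normalized costs are bounded, parts~2 and~3 then follow from part~1.

To prove the claim, fix $\eta>0$ and choose $n$ such that both errors in (A3) are at most $\eta$. Cut time into blocks of length $n$. Up to an error $O(n(1-\beta))$, the normalized cost of any profile is a convex combination of its expected block averages.

By \eqref{eq:lln} and uniform continuity, the path within a block is, with probability tending to one as $N\to\infty$, uniformly close to the deterministic path with the same starting point and the same realized prescriptions. The average cost of the latter path is within $\eta$ of the convex set $F+\R_+^K$, and within $\eta$ of $F$ in the efficient case. So for large $N$ the expected block averages are within $2\eta$ of the respective set.

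Next fix the strategies of all teams other than $k$. After any history their prescriptions are independent with known laws. By \eqref{eq:lln}, if $N$ is large and $1\le j\le n$, team $k$ can choose a prescription such that
\[
\ell^k(Z_t,\gamma^k_t)+\E\bigl[\T_k^{j-1}0(Z_{t+1})\mid Z_{1:t}\bigr]\le\T_k^j0(Z_t)+\eta .
\]
Doing so for $j=n,\dots,1$ in each block keeps its expected block averages at most $\bar v^k+2\eta$. Since $\eta$ is arbitrary, the claim follows.
\end{proof}

\section{Conclusion}\label{sec:end}

The mean field of a large team carries enough information to sustain rewards and punishments. Under the conditions of Theorem~\ref{thm:limit}, restricting large and patient teams to stationary MF-MPE leaves every feasible and individually rational cost available, including the collusive ones. A sharper prediction requires a further restriction, such as a bound on how sensitively strategies may depend on the mean field.

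Two questions remain open. We do not know whether the exact equilibria can be taken pure when $v$ is purely enforceable. Nor do we know whether $N_0$ can be taken independent of $\beta$ without a public signal.

\appendix

\section{Proof of Theorem~\ref{thm:lift}}\label{app:lift}

Until Sect.~\ref{app:fixed} we allow $\beta\in(0,1]$. Let $\bar w$ bound $|u|$ over $(z,u)\in\W$, and set
\[
\nu=\beta r/16,\qquad\Lambda=2Km\bar w .
\]
The construction depends on a parameter $\eps\in(0,1]$, to be chosen later, and does not depend on the team sizes. We use the fixed point theorem of \citet{Glicksberg}: a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself, with closed graph and nonempty convex values, has a fixed point.

\subsection{Labels}

For each $j$ and each $(z,u)\in\W_j^r$, fix a plan. By compactness and continuity there is a $\tau\in(0,r/4)$ such that, for all $k$, $\omega^k$ and $\gamma^k$,
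\begin{align}
\|q^k(z,\gamma^k)-y^k(\omega^k)\|\le4\tau&\ \Longrightarrow\ \ell^k(z,\gamma^k)\ge L^k(z,y^k(\omega^k))-\eps,\label{eq:tau1}\\
|y-y'|\le3\tau&\ \Longrightarrow\ |\pi_k(y)-\pi_k(y')|\le\eps.\label{eq:tau2}
\end{align}
Choose an open neighborhood $O$ of $z$ in $\Zb$ such that, for all $z'\in O$, $k$ and $\gamma^k$,
\begin{equation}\label{eq:O}
|\ell^k(z',\gamma^k)-\ell^k(z,\gamma^k)|\le\eps,\qquad\|q^k(z',\gamma^k)-q^k(z,\gamma^k)\|\le\tau/4 .
\end{equation}
For each $j$, finitely many of the sets $O\times\{u':|u'-u|<\eps\}$ cover the compact set $\W_j^r$. Index the chosen sets by \emph{labels} $i$. Label $i$ has a rank $j(i)$, a center $(z_i,u_i)$, a plan $(m_i,y_i,\alpha_i,f_i)$, a tolerance $\tau_i$ and a neighborhood $O_i$.

\subsection{Writing messages into the mean field}

A \emph{message} is a triple $(i,\omega,b)$, where $i$ is a label and $\omega,b\in[m_i]$. When team $k$ sends it, $\omega$ names the target of team $k$, and $b$ is a guess of the target of team $k+1$. Team indices are taken modulo $K$. Identify the $M$ possible messages with the residues modulo $M$. For a constant $\kappa>0$, define the \emph{register}
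\[
\reg^k(y^k)=\kappa\bigl(\|y^k\|^2-\|z_0^k\|^2\bigr)+\tfrac12 .
\]
The \emph{message of $y^k$} is the residue of the integer nearest to $\reg^k(y^k)$, with ties rounded up. The \emph{offset of $y^k$} is the distance to that integer.

\begin{lemma}\label{lem:write}
If $\kappa$ is large enough, then for every message $(i,\omega,b)$, every $z\in O_i$ and every $k$ there is a \emph{designated} prescription $\gamma^k$ such that $q^k(z,\gamma^k)$ has message $(i,\omega,b)$ and offset $0$, and
\[
\|q^k(z,\gamma^k)-y_i^k(\omega)\|\le\tau_i/2,\qquad\ell^k(z,\gamma^k)\le L^k(z_i,y_i^k(\omega))+2\eps .
\]
\end{lemma}
\begin{proof}
The diameter of $Y^k(z)$ is continuous in $z$ and positive, so it is at least some $d_0>0$. Let $\gamma^\circ$ be efficient at $z_i$ with $q^k(z_i,\gamma^\circ)=y_i^k(\omega)$. Choose $\gamma'$ with $\|q^k(z,\gamma')-q^k(z,\gamma^\circ)\|\ge d_0/2$. By \eqref{eq:O}, there is a $\lambda_0\in(0,1]$, independent of the message, $z$ and $k$, such that all prescriptions $(1-\lambda)\gamma^\circ+\lambda\gamma'$ with $0\le\lambda\le\lambda_0$ satisfy the two inequalities.

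Their means form a segment with endpoints $y,y'$ and length at least $\lambda_0d_0/2$. Since
\[
\|y\|^2+\|y'\|^2-2\|(y+y')/2\|^2=\|y-y'\|^2/2,
\]
the values of $\|\cdot\|^2$ on this segment cover an interval of length at least $\lambda_0^2d_0^2/16$. If $\kappa\lambda_0^2d_0^2/16\ge M$, the register takes $M$ consecutive integer values on the segment.
\end{proof}

Fix such a $\kappa$. We use three levels of accuracy. Suppose $y^k$ has message $(i,\omega,b)$. We say that $y^k$
\begin{itemize}
\item \emph{is clean for $i$} if $\|y^k-y_i^k(\omega)\|\le\tau_i$ and its offset is at most $1/8$;
\item \emph{is admissible for $i$} if $\|y^k-y_i^k(\omega)\|\le2\tau_i$ and its offset is at most $1/4$;
\item \emph{conforms to $i$} if $\|y^k-y_i^k(\omega)\|\le3\tau_i$.
\end{itemize}
For $z\in O_i$, let $\C_i^k(z)$ be the set of prescriptions whose mean $q^k(z,\gamma^k)$ is admissible for $i$. It contains the designated prescriptions. It is a finite union of disjoint compact sets, one for each message with label $i$. The message of such a prescription is defined to be that of its mean.

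Choose $\zeta>0$ with $\zeta\le\min_i\tau_i/4$ and $2\kappa\zeta<1/8$. Call the outcome $Z'^k$ \emph{typical} if $\|Z'^k-q^k(z,\gamma^k)\|\le\zeta$. The register is $2\kappa$-Lipschitz on the simplex, so a typical outcome has the following properties.
\begin{enumerate}
\item[(T1)] If $\gamma^k\in\C_i^k(z)$, then $Z'^k$ conforms to $i$, has the message of $\gamma^k$, and has offset below $3/8$.
\item[(T2)] If $\gamma^k$ is designated for a message with label $i$, then $Z'^k$ is clean for $i$.
\item[(T3)] If $\gamma^k\notin\C_i^k(z)$, then $Z'^k$ is not clean for $i$.
\end{enumerate}

\subsection{An approximate value function}

Define $W\colon\Zb\to\R^K$ by the first of the following rules that applies.
\begin{enumerate}
\item[(W1)] If $|y-z_0|<r$ and all $K$ offsets exceed $3/8$, let $W(y)=u_0$. These points form a neighborhood $U$ of $z_0$.
\item[(W2)] If all $y^k$ conform to the same label $i$, with messages $(i,\omega^k,b^k)$, let
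\[
W^k(y)=f_i^k(\omega)+\frac r2\,1\{y^k\text{ is not clean for }i\}+\frac r{16}\bigl(B^k-B^{k+1}\bigr),
\]
where $B^k=1\{b^{k-1}=\omega^k\}-\alpha_i^k(b^{k-1})$. Let $\mathcal R_i$ be the set of points handled by this rule with label $i$.
\item[(W3)] Otherwise let $W(y)=\pi_k(y)+\frac r2\one$. Here $k$ is a team such that all the other teams conform to a common label, and $k=1$ if there is no such team.
\end{enumerate}
The quantity $B^k$ is the side bet: team $k$ pays team $k-1$ when its target is guessed. In (W3), if $K\ge3$ there is at most one such team. Indeed, if there were two, a third team would force the two common labels to agree, and (W2) would apply. If $K=2$ the choice does not matter, because $\pi_1=\pi_2$.

For every $y$ there are $j$ and $(y',u')\in\W_j$ with $|y-y'|\le r$ and $|W(y)-u'|\le3r/4$. Let $j(y)$ be the least such $j$. Then
\begin{equation}\label{eq:slack}
(y,W(y)+d)\in\W_{j(y)}^r\qquad\text{whenever }|d|\le r/4 .
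\end{equation}
In particular we can choose a label $\iota(y)$ of rank $j(y)$ with $y\in O_{\iota(y)}$ and $|u_{\iota(y)}-W(y)|<\eps$. By (S1),
\begin{equation}\label{eq:rank}
j(y)\le\max(j(i)-1,0)\qquad\text{for }y\in\mathcal R_i .
\end{equation}

\subsection{The stage game}

Fix a label $i$, a state $z\in O_i\cap\ZN$ and a function $G\colon\ZN\to\R^K$ such that
\[
|G-\beta W|\le\bar\delta\ \text{ on }\ZN,\qquad|G-\beta W|\le\delta\ \text{ on }\mathcal R_i\cap\ZN,
\]
where $0\le\delta\le\bar\delta\le1$. Put $e=\delta+3\eps$.

Let $\mu=(\mu^k)_k$ be any profile of probability measures on the sets $\C_i^k(z)$. Let $p^k$ and $g^k$ be the laws under $\mu^k$ of the target index and of the guess. Define
\begin{align*}
D&=\max_{k,\omega}\bigl(p^k(\omega)-\alpha_i^k(\omega)\bigr),\\
\theta^k(\omega)&=L^k(z_i,y_i^k(\omega))+\beta\,\E_{p^{-k}}f_i^k(\omega,\omega^{-k})-u_i^k,\\
\Xi^k(\omega,b)&=g^{k-1}(\omega)-\sum_{b'}g^{k-1}(b')\alpha_i^k(b')-\bigl(p^{k+1}(b)-\alpha_i^{k+1}(b)\bigr).
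\end{align*}
Thus $\Xi^k(\omega,b)$ is the expectation of $B^k-B^{k+1}$ when team $k$ sends $(i,\omega,b)$. We have $\|p^k-\alpha_i^k\|_1\le2mD$. Hence replacing $\alpha_i^{-k}$ by $p^{-k}$ changes the left side of (S2) or (S3) by at most $\Lambda D$. In particular, $|\theta^k|\le\Lambda D$.

\begin{lemma}\label{lem:est}
There is an $N_0$, independent of $i,z,G$ and $\mu$, such that the following hold for $N\ge N_0$.
\begin{enumerate}
\item[(a)] If $\gamma^k\in\C_i^k(z)$ has message $(i,\omega,b)$, then $\Phi^k(\gamma^k,\mu^{-k})\ge u_i^k+\theta^k(\omega)+\nu\,\Xi^k(\omega,b)-e$.
\item[(b)] If $\gamma^k$ is designated for $(i,\omega,b)$, then $\Phi^k(\gamma^k,\mu^{-k})\le u_i^k+\theta^k(\omega)+\nu\,\Xi^k(\omega,b)+e$.
\item[(c)] If $\gamma^k\notin\C_i^k(z)$, then $\Phi^k(\gamma^k,\mu^{-k})\ge u_i^k+6\nu-\Lambda D-\bar\delta-3\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
All the quantities involved are uniformly bounded. By \eqref{eq:lln}, for large $N$ we may argue as if all outcomes were typical, at the price of an error $\eps$ in expectations. By (T1), the outcomes of the teams other than $k$ then conform to $i$ and carry their intended messages, and (W1) does not apply.

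Whenever $Z'^k$ conforms to $i$ with target index $\omega$, we have $\|q^k(z_i,\gamma^k)-y_i^k(\omega)\|\le4\tau_i$. So \eqref{eq:tau1} and \eqref{eq:O} give
\begin{equation}\label{eq:cost}
\ell^k(z,\gamma^k)\ge L^k(z_i,y_i^k(\omega))-2\eps .
\end{equation}
In cases (a) and (b) we have $Z'\in\mathcal R_i$. Part (a) follows from (W2) and \eqref{eq:cost}, since the fine is nonnegative. Part (b) follows from (W2), (T2) and Lemma~\ref{lem:write}.

For (c), condition on $Z'^k$, which is independent of the prescriptions and outcomes of the other teams. Suppose first that $Z'^k$ conforms to $i$. Then (W2) applies, and by (T3) team $k$ is fined $r/2$. The bets change $W^k$ by at most $r/8$. By \eqref{eq:cost}, the conditional expectation of $\ell^k+\beta W^k$ is at least $u_i^k-\Lambda D+6\nu-2\eps$.

Suppose next that $Z'^k$ does not conform to $i$. Then (W3) applies with $\pi_k$. Put $y'=q^k(z_i,\gamma^k)$. The point $Z'$ is within $3\tau_i$ of $(y',y_i^{-k}(\omega^{-k}))$, and $\ell^k(z,\gamma^k)\ge L^k(z_i,y')-\eps$. By \eqref{eq:tau2} and (S3), the conditional expectation of $\ell^k+\beta W^k$ is at least $u_i^k-\Lambda D+8\nu-2\eps$.

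Replacing $\beta W$ by $G$ changes these bounds by at most $\bar\delta$, which proves (c).
\end{proof}

The bets are small, so they control $p$ only near $\alpha_i$. We localize by a truncation. Let $\hat\theta^k(\omega)$ be the projection of $\theta^k(\omega)$ onto $[-\nu/(8m),\nu/(8m)]$. For $\gamma^k\in\C_i^k(z)$ with target index $\omega$, put
\[
\hat\Phi^k(\gamma^k,\mu^{-k})=\Phi^k(\gamma^k,\mu^{-k})-\theta^k(\omega)+\hat\theta^k(\omega).
\]
Messages are locally constant on the sets $\C_i^l(z)$. So this function is jointly continuous in $\gamma^k$, $G$ and $\mu^{-k}$, with the weak topology on measures. Call $\mu$ \emph{stable} if each $\mu^k$ is concentrated on the minimizers of $\hat\Phi^k(\cdot,\mu^{-k})$ over $\C_i^k(z)$. Stable profiles exist by the fixed point theorem.

\begin{lemma}\label{lem:stage}
There are $e_0\in(0,1]$ and $C_1\ge1$, depending only on the scheme and $\beta$, such that the following holds if $\eps,\bar\delta\le e_0$ and $N\ge N_0$. Every stable profile is a Nash equilibrium of the stage game $(z,G)$ with the full action sets $\Gamma^k$. Its cost vector is within $C_1e$ of $u_i$, and within $e$ of $u_i$ if $m_i=1$.
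\end{lemma}
\begin{proof}
Note that $e\le4e_0$. Take $e_0$ so small that $e\le\nu/(4m)$. Suppose $\mu^k$ gives positive probability to the message $(i,\omega,b)$. Compare a minimizer carrying this message with the designated prescriptions for $(i,\omega',b)$ and for $(i,\omega,b')$. Lemma~\ref{lem:est}(a) and (b) give
\begin{align}
g^{k-1}(\omega)&\le\min_{\omega'}g^{k-1}(\omega')+\frac1{4m}+\frac{2e}\nu\le\min_{\omega'}g^{k-1}(\omega')+\frac3{4m},\label{eq:hide}\\
(p^{k+1}-\alpha_i^{k+1})(b)&\ge\max_{b'}\,(p^{k+1}-\alpha_i^{k+1})(b')-\frac{2e}\nu .\label{eq:seek}
\end{align}

We claim that $D\le2e/\nu$. Otherwise $\max(p^k-\alpha_i^k)>2e/\nu$ for some $k$. By \eqref{eq:seek} for team $k-1$, every $b$ with $g^{k-1}(b)>0$ then satisfies $p^k(b)>\alpha_i^k(b)$. This inequality cannot hold for all $b\in[m_i]$, so $\min g^{k-1}=0$. Some $b$ has $g^{k-1}(b)\ge1/m$. For this $b$ we have $p^k(b)>0$, so \eqref{eq:hide} applies with $\omega=b$. It gives $1/m\le3/(4m)$, a contradiction.

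Hence $|\theta^k|\le2\Lambda e/\nu\le\nu/(8m)$ if $e_0$ is small. The truncation is then inactive, and $\mu^k$ is a best response within $\C_i^k(z)$ for the true cost $\Phi^k$.

We have $\E B^k=\sum_bg^{k-1}(b)(p^k-\alpha_i^k)(b)$, so $|\E B^k|\le mD$. Average Lemma~\ref{lem:est}(a) over $\mu^k$, and average Lemma~\ref{lem:est}(b) over the law of the message under $\mu^k$. This shows that the cost of team $k$ differs from $u_i^k$ by at most
\[
e+\Lambda D+2\nu mD\le C_1e,\qquad\text{where }C_1=1+2\Lambda/\nu+4m .
\]
If $m_i=1$, then $D=0$ and the bound is $e$.

Finally, if $e_0$ is small then $6\nu-\Lambda D-\bar\delta-3\eps>C_1e$. By Lemma~\ref{lem:est}(c), no prescription outside $\C_i^k(z)$ is then profitable.
\end{proof}

\subsection{The fixed point}\label{app:fixed}

Now let $\beta<1$. Define
\[
\delta_0=\frac{4\eps}{1-\beta},\qquad\delta_j=C_1(\delta_{j-1}+3\eps)+\eps\quad(1\le j\le J).
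\]
These numbers increase with $j$ and are proportional to $\eps$, because $C_1$ does not depend on $\eps$. Choose $\eps$ such that $\delta_J\le\min(e_0,\delta_*)$, and let $N\ge N_0$.

Let $\mathcal X$ be the set of pairs $(V,\psi)$ such that, for each $z\in\ZN$, the vector $V(z)$ lies in the cube
\[
W(z)+[-\delta_{j(z)},\delta_{j(z)}]^K
\]
and $\psi^k(z)$ is a probability measure on $\C^k_{\iota(z)}(z)$. This set is nonempty, compact and convex. To $(V,\psi)$ assign all pairs $(V',\psi')\in\mathcal X$ such that, in each stage game $(z,\beta V)$ with label $\iota(z)$,
\begin{itemize}
\item $V'(z)$ is the projection of the cost vector of $\psi(z)$ onto the cube at $z$;
\item $\psi'^k(z)$ is concentrated on the minimizers of $\hat\Phi^k(\cdot,\psi^{-k}(z))$.
\end{itemize}
This correspondence has a closed graph and nonempty convex values. Let $(V,\psi)$ be a fixed point.

Fix $z\in\ZN$ and put $j=j(z)$. The profile $\psi(z)$ is stable. By \eqref{eq:rank}, Lemma~\ref{lem:stage} applies with $\bar\delta=\delta_J$ and $\delta=\beta\delta_{\max(j-1,0)}$. So $\psi(z)$ is a Nash equilibrium of the stage game $(z,\beta V)$.

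If $j=0$, then $m_{\iota(z)}=1$, and the cost vector of $\psi(z)$ is within $\beta\delta_0+4\eps=\delta_0$ of $W(z)$. If $j\ge1$, it is within $C_1(\delta_{j-1}+3\eps)+\eps=\delta_j$ of $W(z)$. In both cases the projection is inactive, so the cost vector equals $V(z)$.

Thus $\psi$ is a stationary MF-MPE with value function $V$, and $|V-W|\le\delta_*$ on $\ZN$. The theorem follows from (W1) and \eqref{eq:slack}.\qed

\section{Proof of Proposition~\ref{prop:scheme}}\label{app:scheme}

After the change of costs we have $v=0$. Let $\bar c$ bound all $|\ell^k|$. In the scheme that we build, a punishment lasts $J$ periods, during which every team is made indifferent among all its targets. Afterwards the promises are settled along deterministic paths.

\subsection{Minmax potentials}

By (IR) there is a $\rho>0$ such that $\T_k^{n_k}0\ge3\rho n_k$ for all $k$. The function
\[
h^k=\max_{0\le j<n_k}\bigl(\T_k^j0-3\rho j\bigr)
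\]
is continuous, and by monotonicity
\[
\T_kh^k\ge3\rho+\max_{1\le j\le n_k}\bigl(\T_k^j0-3\rho j\bigr)\ge3\rho+h^k .
\]
Choose a sufficiently fine net of $m$ prescriptions in each $\Gamma^l$, and round the prescriptions of the other teams to these nets. By uniform continuity, for every $z$ and $k$ there are distributions on the nets of the teams $l\ne k$ such that
\begin{equation}\label{eq:minmax}
L^k(z,y^k)+\E\,h^k(y^k,y^{-k})\ge h^k(z)+2\rho\qquad\text{for all }y^k\in Y^k(z),
\end{equation}
where $y^{-k}$ is the resulting random vector of means. We say that these distributions \emph{minmax $k$ at $z$}. If $v$ is purely enforceable, the same argument with the restricted operator gives point masses. Put $h=(h^k)_k$ and $H=\max|h|$.

\subsection{Robust paths}

The map $(z,\gamma^k)\mapsto L^k(z,q^k(z,\gamma^k))$ is lower semicontinuous and is bounded above by the continuous function $\ell^k$. It is therefore continuous at each pair for which $\gamma^k$ is efficient at $z$.

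Realize each path in (F) by efficient prescriptions. The strict inequalities in (F) then persist when the starting point and the intermediate states are slightly perturbed. By compactness of $\Zb$, there are $r_1>0$ and $\eta\in(0,1]$ with the following property. For each $z_0\in\Zb$ and each sign vector $\sigma$, we can fix prescription profiles $\gamma_0,\dots,\gamma_{n-1}$ such that every sequence with
\begin{equation}\label{eq:pseudo}
|\tilde z_t-z_t|\le r_1,\qquad z_{t+1}=q(\tilde z_t,\gamma_t)\qquad(0\le t<n)
\end{equation}
satisfies
\begin{equation}\label{eq:drift}
\sigma^k\sum_{t<n}L^k(\tilde z_t,z^k_{t+1})\ge n\eta\qquad\text{for all }k .
\end{equation}

\subsection{The sets of the scheme}

Define
\[
R_0=n(\bar c+1),\qquad A=2(2R_0+1+\bar c)+H,\qquad Q=\bar c+2H+\rho .
\]
Choose an integer $J$ with $J\rho\ge A+H$, and put $R=R_0+2JQ+2H$.

Consider sequences $(z_t,u_t)_{0\le t\le n}$ formed as follows. Start from any $z_0\in\Zb$ and $u_0\in[-R,R_0]^K$. Let $\sigma$ be the sign vector of $u_0$, with the sign of $0$ taken to be $1$. Let the states follow \eqref{eq:pseudo}, and let
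\begin{equation}\label{eq:account}
|u_{t+1}-u_t+L(\tilde z_t,z_{t+1})|\le\eta .
\end{equation}
Let $\W_0$ be the set of all pairs $(z_t,u_t)$ with $t<n$ that occur in such sequences. It is bounded, it contains $\Zb\times[-R,R_0]^K$, and its points satisfy $u\le2R_0\one$. By \eqref{eq:drift} and \eqref{eq:account},
\[
0\le\sigma^k(u_0^k-u_n^k)\le R_0 .
\]
Hence $u_n\in[-R,R_0]^K$, and $(z_n,u_n)$ also belongs to $\W_0$.

Let $\mathcal P_k=\{k\}$ if $K\ge3$, and $\mathcal P_k=\{1,2\}$ if $K=2$. Define $x_k\in\R^K$ by $x_k^l=A$ for $l\in\mathcal P_k$ and $x_k^l=-JQ-H$ otherwise. Put $\pi_k=x_k+h$, so that $\pi_1=\pi_2$ if $K=2$. For $0\le t\le J$ let
\[
X_{k,t}=\{x\in\R^K:|x-x_k|\le tQ,\ \ x^l\le A-t\rho\text{ for }l\in\mathcal P_k\},
\]
and for $1\le j\le J$ let
\[
\W_j=\{(z,x+h(z)):z\in\Zb,\ x\in X_{k,J-j}\text{ for some }k\}.
\]
The graph of $\pi_k$ lies in $\W_J$. Every $x\in X_{k,t}$ satisfies $x\le A\one$. If $x\in X_{k,J}$, then $x+h(z)\in[-R,0]^K$ for all $z$, and so $(z,x+h(z))\in\W_0$.

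\subsection{The plans}

Choose $r>0$ with $2r\le\min(r_1,\eta/2)$, and so small that moving $(z,u)$ by at most $2r$ changes $u-h(z)$ by at most $\rho/2$. For $\beta\ge1/2$, the continuation vectors defined below are bounded by a constant $\bar f$ that does not depend on $\beta$. Choose $\beta_0\in[1/2,1)$ with $(1-\beta_0)\bar f\le\min(\eta,\rho)/2$, and let $\beta\in[\beta_0,1]$.

\emph{Rank zero.} Let $(z,u)\in\W_0^r$. It is within $2r$ of a term $(z_t,u_t)$, $t<n$, of one of the sequences above. Use the single target $y=q(z,\gamma_t)$, and define $f$ by $\beta f=u-L(z,y)$. This is (S2). Moreover,
\[
|f-u_t+L(z,y)|\le2r+(1-\beta)\bar f\le\eta .
\]
So the sequence can be continued with $\tilde z_t=z$ and $(z_{t+1},u_{t+1})=(y,f)$, which gives (S1). The left side of (S3) is at least $-\bar c+(A-H)/2=2R_0+1\ge u^k$.

\emph{Positive rank.} Let $(z,u)\in\W_j^r$ with $j\ge1$, and put $t=J-j$. Then $u-h(z)$ is within $\rho/2$ of some $x\in X_{k,t}$. As targets use the means at $z$ of the $m$ prescriptions in each net. Let $\alpha^{-k}$ minmax $k$ at $z$. If $K=2$, let $\alpha^k$ minmax the other team at $z$. If $K\ge3$, let $\alpha^k$ be any point mass. Thus \eqref{eq:minmax} holds for every team in $\mathcal P_k$.

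For each team $l$ and each $y\in Y(z)$, write $\bar h^l(y^l)=\E_{\alpha^{-l}}h^l(y^l,y^{-l}(\omega^{-l}))$ and define
\[
\beta\tilde f^l(y)=u^l-L^l(z,y^l)-\bar h^l(y^l)+h^l(y).
\]
Put $f(\omega)=\tilde f(y(\omega))$. By construction,
\begin{equation}\label{eq:indiff}
L^l(z,y^l)+\beta\,\E_{\alpha^{-l}}\tilde f^l\bigl(y^l,y^{-l}(\omega^{-l})\bigr)=u^l\qquad\text{for all }y^l\in Y^l(z),
\end{equation}
which includes (S2). Next,
\[
\tilde f^l(y)-h^l(y)=\bigl(u^l-h^l(z)\bigr)+\bigl[h^l(z)-L^l(z,y^l)-\bar h^l(y^l)\bigr]+(1-\beta)\tilde f^l(y).
\]
The term in square brackets has absolute value at most $\bar c+2H$. By \eqref{eq:minmax}, it is at most $-2\rho$ for $l\in\mathcal P_k$. The other two terms add up to $x^l$ with an error of at most $\rho$. Hence $\tilde f(y)-h(y)\in X_{k,t+1}$ for every $y\in Y(z)$, which gives (S1). It also gives $\tilde f^l(y)\le A+h^l(y)=\pi_l^l(y)$, so (S3) follows from \eqref{eq:indiff}.

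If $v$ is purely enforceable, every $\alpha^l$ is a point mass. We then keep only the corresponding targets, and the scheme is pure.\qed

\section{Proof of Theorem~\ref{thm:folk}}\label{app:folk}

Subtracting $v^k$ from $c^k$ does not change incentives. It lowers total costs by $v/(1-\beta)$, or by $Tv$ over a finite horizon. So it suffices to find equilibria of the shifted game whose values are bounded by a constant. We use the scheme of Proposition~\ref{prop:scheme}, an arbitrary $(z_0,u_0)\in\W$, and $C=\bar w+r+1$.

\emph{Part 1.} Apply Theorem~\ref{thm:lift} with $\delta_*=1$.

\emph{Part 2.} Carry out the construction of Appendix~\ref{app:lift} once, for discount factor $1$, with $\eps\le e_0$ and $(4C_1+1)\eps<r/4$. This fixes $W$ and $N_0$. Increase $\beta_0$ so that $(1-\beta_0)C\le\eps$. For $\beta\in[\beta_0,1)$, the function $G=\beta W$ satisfies $|G-W|\le\eps$, so Lemma~\ref{lem:stage} applies with $\delta=\bar\delta=\eps$.

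Fix $z\in\ZN$ and $d\in\{-r/4,r/4\}^K$. By \eqref{eq:slack} there is a label $i$ with $z\in O_i$ and $|u_i-W(z)-d|<\eps$. A stable profile for this label is a Nash equilibrium of the stage game $(z,\beta W)$, and its cost is at distance less than $r/4$ from $W(z)+d$.

Thus each of the $2^K$ open orthants with vertex $W(z)$ contains an equilibrium cost. No hyperplane separates $W(z)$ from these $2^K$ points, so $W(z)$ is a convex combination of them. Let the public signal select among the equilibria with the corresponding probabilities. Then $W$ solves the dynamic program of the game with the signal exactly.

\emph{Part 3.} Use the construction for discount factor $1$ and put $V_{T+1}=W$. Going backward in time, at state $z$ play a stable profile for the label $\iota(z)$ and $G=V_{t+1}$, and let $V_t(z)$ be its cost. Write $a_t=\max_{\ZN}|V_t-W|$. As long as $\eps,a_{t+1}\le e_0$, Lemma~\ref{lem:stage} shows that these profiles are stage equilibria and that
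\[
a_t\le C_1(a_{t+1}+3\eps)+\eps .
\]
Since $a_{T+1}=0$, all $a_t$ are at most $e_0\le1$ if $\eps$ is small enough given $T$.

\emph{Part 4.} Use a pure scheme, for discount factor $\beta$ in the setting of part~1 and for discount factor $1$ in the setting of part~3. At state $z$, let every team play its designated prescription for the message $(\iota(z),1,1)$. Here $D$, $\theta^k$ and $\Xi^k$ vanish. Apply Lemma~\ref{lem:est} with $G=\beta W$ and $\delta=\bar\delta=0$. The prescribed profile has stage cost within $4\eps$ of $W(z)$, and any deviation of team $k$ has stage cost at least $W^k(z)-4\eps$.

Summing over time, the total cost of the profile is within $4\eps/(1-\beta)$ of $W$, and no deviation gains more than $8\eps/(1-\beta)$. Over a finite horizon with terminal cost $W$, the two bounds are $4\eps T$ and $8\eps T$. Taking $\eps$ small completes the proof.\qed

\end{document}
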